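\documentclass[12pt]{report}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\gnw}{\hat f_{GNW}}

\title{A Short Proof of the Risk Bound for the\\ Graphical Nadaraya-Watson Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graphical Nadaraya-Watson estimator predicts the label of a node by the mean label of its neighbours. Gjorgjevski proved that on Latent Position Models its risk has the classical Nadaraya-Watson rate. We prove this theorem, with smaller constants, by averaging over the noise first and then evaluating one integral. The proof needs no variance proxy, no decoupling and no concentration inequality. We also give a short proof of his variance bound, and we sharpen his risk bound for H\"older densities, in which one constant has to be corrected.
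\end{abstract}

\tableofcontents

\chapter{Introduction}

Consider a graph on $n+1$ nodes in which the first $n$ nodes carry real labels, and suppose that we must predict the label of the last one. The \textbf{Graphical Nadaraya-Watson} (GNW) estimator returns the mean label of its neighbours. The main result of \cite{G23} concerns graphs drawn from a Latent Position Model in $\R^d$ with bandwidth $h_n$ and sparsity factor $\alpha_n$. It states that, for an $a$-H\"older regression function, the integrated risk of GNW is at most
\begin{equation}\label{rate}
C_1h_n^{2a}+\frac{C_2}{n\alpha_nh_n^d}.
\end{equation}

Most of the proof in \cite{G23} is spent on the fluctuations of GNW around a population average. These come from the noise and from the random positions of the neighbours. Our observation is that \textit{the fluctuations due to the positions need not be studied}. Every neighbour is within distance $O(h_n)$ of the unlabeled node, so their contribution is never larger in order than the first term of \eqref{rate}, which is paid anyway. What remains is a mean of $N$ independent noise variables, where $N$ is binomial.

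\section{Nonparametric Regression}

The tools we use are classical. Gy\"orfi, Kohler, Krzy\.zak and Walk \cite[Theorem 5.2]{GKKW} treat the Nadaraya-Watson estimator with the window kernel by conditioning on the design and bounding an inverse moment of a binomial variable \cite[Lemma 4.1]{GKKW}. Our proof is an adaptation of theirs. Their argument relies on the weights being $0$ or $1$. The weights of GNW have this property for \textit{every} kernel, so it is enough to count the variables that generate the edges as part of the design. Computing inverse moments by integrating a generating function is a method of Chao and Strawderman \cite{CS}. We reprove what we take from these sources.

\section{Background on the Latent Position Model}

In a Latent Position Model (LPM) \cite{HRH}, each node has an unobserved random position, and two nodes are joined with a probability given by a kernel evaluated at their positions. In \cite{G23} the risk of GNW on such a graph is split into a \textit{bias proxy} and a \textit{variance proxy}. The latter is bounded by decoupling the random weights, showing that the resulting summands are uncorrelated, and applying Bernstein's inequality to the degree.

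The closest later work is by Gjorgjevski, Keriven, Barthelm\'e and De Castro \cite{GKBD}, who allow noise variables with unequal variances, as we do here. Their preprint announces the same three-step plan: bound the variance proxy, bound the bias proxy, and combine the two. Our argument dispenses with both proxies. The comparison with \cite{GKBD} concerns this plan only, since we have not checked the details of its proofs. All constants and theorem numbers quoted for GNW are those of \cite{G23}.

\section{Framework and Notation}

Let $X_1,\dots,X_n$ have density $p$ on $\R^d$, let $U_1,\dots,U_n$ be uniform on $[0,1]$, and let $\epsilon_1,\dots,\epsilon_n$ be centered with $\E[\epsilon_i^2]\le\sigma^2$. All these variables are independent. The labels are $Y_i=f(X_i)+\epsilon_i$, where $f$ is measurable and $|f|\le B$. The kernel $k_n\colon\R^d\times\R^d\to[0,1]$ is measurable. When the unlabeled node is at position $x$, its edges and its degree are
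\[
A_i=\I\big(U_i\le k_n(x,X_i)\big),\qquad N=\sum_{i=1}^nA_i,
\]
and the estimator is
\[
\gnw(x)=\frac1N\sum_{i=1}^nA_iY_i\quad\text{if }N\ge1,\qquad \gnw(x)=0\quad\text{if }N=0.
\]
The $A_i$ are i.i.d.\ Bernoulli variables. We write
\[
c_n(x)=\E[A_1]=\int k_n(x,z)p(z)\,dz,\qquad d_n(x)=\E[N]=nc_n(x),
\]
and call $d_n(x)$ the \textit{local degree}. The \textit{pointwise} and \textit{integrated} risks are
\[
\Risk(x)=\E\big[(\gnw(x)-f(x))^2\big],\qquad \Risk(\gnw,f)=\int\Risk(x)p(x)\,dx.
\]

\paragraph{Notation} The support of the law of $X_1$ is $Q$, so that $\int_Qp=1$. We write $B_r(x)$ for the Euclidean ball, $m$ for Lebesgue measure, and $v_d=m(B_1(0))$. We use the convention $1/0=\infty$, and we set
\[
V=\max(B^2,2\sigma^2).
\]

\section{Outline}

\subsection*{Chapter \ref{ch:general}}
Here the kernel is arbitrary. Section \ref{sec:core} contains all the probability needed for the risk bounds. Section \ref{sec:variance} recovers the variance bounds of \cite{G23}, and is not used in the proof of any risk bound.

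\subsection*{Chapter \ref{ch:risk}}
We specialize to convolutional kernels and obtain the main result, Theorem \ref{thm:main}. We then treat H\"older densities and compare our constants with those of \cite{G23}.

\chapter{Statistical properties of GNW}\label{ch:general}

Throughout this chapter, $n\ge1$ and $x\in\R^d$ are fixed.

\section{Risk in terms of the local degree}\label{sec:core}

\begin{lemma}\label{lem:inverse}
We have $\E\big[\frac1{1+N}\big]\le\min\big(1,\frac1{d_n(x)}\big)$.
\end{lemma}

\begin{proof}
Since $N$ is binomial with parameters $n$ and $c_n(x)$,
\[
\E\Big[\frac1{1+N}\Big]=\int_0^1\E\big[(1-s)^N\big]\,ds=\int_0^1\big(1-sc_n(x)\big)^n\,ds\le\int_0^1e^{-sd_n(x)}\,ds.
\]
The last integral is at most $1$ and at most $1/d_n(x)$.
\end{proof}

\begin{theorem}\label{thm:core}
Let $\omega\ge0$ be such that $|f(z)-f(x)|\le\omega$ for every $z\in Q$ with $k_n(x,z)>0$. Then
\[
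\Risk(x)\le\omega^2+V\min\Big(1,\frac1{d_n(x)}\Big).
\]
\end{theorem}

\begin{proof}
Fix all the $X_i$ and $U_i$, and let $\E_\epsilon$ denote expectation over the noise. If $N=0$, the squared error is $f(x)^2\le B^2$. If $N\ge1$, then
\[
\gnw(x)-f(x)=\frac1N\sum_{i:A_i=1}\big(f(X_i)-f(x)\big)+\frac1N\sum_{i:A_i=1}\epsilon_i.
\]
Almost surely every neighbour has $X_i\in Q$ and $k_n(x,X_i)>0$, so the first term is a constant of absolute value at most $\omega$. The second term is centered, with variance at most $\sigma^2/N\le2\sigma^2/(1+N)$. In both cases,
\[
\E_\epsilon\big[(\gnw(x)-f(x))^2\big]\le\omega^2+\frac V{1+N}.
\]
Take expectations and apply Lemma \ref{lem:inverse}.
\end{proof}

\section{Sharp Variance Bounds}\label{sec:variance}

The variance bound of \cite{G23} has an interest of its own, because it requires no regularity of $f$. Assume $c_n(x)>0$, and define the population average and the variance proxy by
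\[
b_n(f,x)=\frac1{c_n(x)}\int f(z)k_n(x,z)p(z)\,dz,\qquad v_n(x)=\E\big[(\gnw(x)-b_n(f,x))^2\big].
\]
We now condition on the edges alone, which turns GNW into an ordinary sample mean. This is a standard device; see \cite{HW} for its use with mean neighbour degrees.

\begin{theorem}[\textbf{Sharp Variance Bound}]\label{thm:variance}
We have
\[
v_n(x)\le\frac{2(B^2+\sigma^2)}{d_n(x)}.
\]
If $\E[\epsilon_i^2]=\sigma^2$ for all $i$, then also $v_n(x)\ge\sigma^2(1-e^{-d_n(x)})^2/d_n(x)$.
\end{theorem}

\begin{proof}
Condition on $(A_1,\dots,A_n)$. The pairs $(A_i,Y_i)$ are independent, so the $Y_i$ remain independent, each with its law given $A_i$. Given $A_i=1$, the position $X_i$ has density $k_n(x,\cdot)p/c_n(x)$, while $\epsilon_i$ keeps its law and is independent of $X_i$. Hence $Y_i$ has mean $b_n(f,x)$ and variance between $\E[\epsilon_i^2]$ and $B^2+\sigma^2$.

The conditional mean of $(\gnw(x)-b_n(f,x))^2$ is therefore at most $(B^2+\sigma^2)/N$ if $N\ge1$, and at most $B^2$ if $N=0$. Both are at most $2(B^2+\sigma^2)/(1+N)$, and Lemma \ref{lem:inverse} gives the upper bound.

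With equal noise variances, the same conditional mean is at least $\sigma^2/N$ if $N\ge1$. The lower bound follows from the Cauchy-Schwarz inequality:
\begin{equation}\label{eq:cs}
\E\Big[\frac{\I(N\ge1)}{\max(N,1)}\Big]\ge\frac{\PP(N\ge1)^2}{\E[N]}\ge\frac{(1-e^{-d_n(x)})^2}{d_n(x)}.
\end{equation}
\end{proof}

This recovers \cite[Theorem 2.2.7 and Lemma 2.2.8]{G23}, where the numerator of the upper bound is $261B^2+65\sigma^2$.

\chapter{Risk of GNW}\label{ch:risk}

In this chapter $k_n(x,z)=\alpha_nK\big(\frac{x-z}{h_n}\big)$, with $0<\alpha_n\le1$ and $h_n>0$. We work under the assumptions of \cite{G23}, numbered in the same way.

\begin{assumption}\label{as:lower}
For some $M_1>0$ and all $z$, $K(z)\ge\frac12\I(\|z\|\le M_1)$.
\end{assumption}

\begin{assumption}\label{as:upper}
For some $M_2>0$ and all $z$, $K(z)\le\I(\|z\|\le M_2)$.
\end{assumption}

\begin{assumption}\label{as:holder}
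For some $0<a\le1$ and $L>0$, we have $|f(x)-f(z)|\le L\|x-z\|^a$ whenever $x,z\in Q$.
\end{assumption}

\begin{assumption}\label{as:retain}
For some $r_0,c_0>0$, we have $m(Q\cap B_r(x))\ge c_0v_dr^d$ whenever $x\in Q$ and $0<r\le r_0$.
\end{assumption}

\section{Pointwise risk}

Set
\[
\omega_n=LM_2^ah_n^a,\qquad \lambda_n=\tfrac12c_0v_dM_1^d\,n\alpha_nh_n^d.
\]

\begin{theorem}[\textbf{Pointwise risk bound}]\label{thm:pointwise}
Let Assumptions \ref{as:lower}--\ref{as:retain} hold, with $M_1h_n\le r_0$. If $x\in Q$ and $p\ge q\ge0$ on $Q\cap B_{M_1h_n}(x)$, then
\[
\Risk(x)\le\omega_n^2+V\min\Big(1,\frac1{\lambda_nq}\Big).
\]
\end{theorem}

\begin{proof}
By Assumption \ref{as:upper}, $k_n(x,z)>0$ forces $\|x-z\|\le M_2h_n$. By Assumption \ref{as:holder}, Theorem \ref{thm:core} therefore applies with $\omega=\omega_n$. As in \cite{G23}, Assumptions \ref{as:lower} and \ref{as:retain} give
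\[
d_n(x)\ge\frac{n\alpha_n}2\,q\,m\big(Q\cap B_{M_1h_n}(x)\big)\ge\lambda_nq.\qedhere
\]
\end{proof}

\section{Integrated risk}

\begin{assumption}\label{as:density}
For some $p_0>0$, we have $p\ge p_0$ on $Q$.
\end{assumption}

\begin{theorem}[\textbf{Main theorem}]\label{thm:main}
Let Assumptions \ref{as:lower}--\ref{as:density} hold, with $M_1h_n\le r_0$. Then for every $n\ge1$,
\[
\Risk(\gnw,f)\le L^2M_2^{2a}h_n^{2a}+\frac{\max(2B^2,4\sigma^2)}{p_0c_0v_dM_1^d\,n\alpha_nh_n^d}.
\]
\end{theorem}

\begin{proof}
Take $q=p_0$ in Theorem \ref{thm:pointwise} and integrate against $p$.
\end{proof}

Theorems \ref{thm:pointwise} and \ref{thm:main} imply \cite[Theorems 3.3.1 and 3.4.1]{G23}. There the first term is four times larger, and the numerator of the second is $1044B^2+260\sigma^2$.

A variant in \cite{G23} allows densities that are not bounded below, and is proved by splitting $Q$ into regions of high and low density. One pointwise inequality replaces this splitting and gives a sharper bound.

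\begin{assumption}\label{as:pholder}
For some $0<\beta\le1$, we have $|p(x)-p(z)|\le L\|x-z\|^\beta$ whenever $x,z\in Q$. Moreover $J=\int p^{1/2}(x)\,dx<\infty$.
\end{assumption}

\begin{theorem}\label{thm:holder}
Let Assumptions \ref{as:lower}--\ref{as:retain} and \ref{as:pholder} hold, with $M_1h_n\le r_0$, and set $\delta_n=LM_1^\beta h_n^\beta$. Then
\begin{equation}\label{eq:sharp}
\Risk(\gnw,f)\le\omega_n^2+V\min\Big(1,J\sqrt{\delta_n+1/\lambda_n}\Big).
\end{equation}
If also $h_n\le1$, then
\begin{equation}\label{eq:holder}
\Risk(\gnw,f)\le C_1h_n^{\min(2a,\beta/2)}+\frac{C_2}{n\alpha_nh_n^{d+\beta}},
\end{equation}
where $C_1=L^2M_2^{2a}+VL^{1/2}M_1^{\beta/2}J$ and $C_2=V/(c_0v_dLM_1^{d+\beta})$.
\end{theorem}

\begin{proof}
For $x\in Q$, Theorem \ref{thm:pointwise} applies with $q(x)=\max(p(x)-\delta_n,0)$. It gives $\Risk(x)\le\omega_n^2+V\psi(x)$, where $\psi=\min(1,1/(\lambda_nq))$. Since $p\le\delta_n+q$, we have $p\psi\le\delta_n+1/\lambda_n$. We also have $p\psi\le p$, so
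\[
p\psi\le p^{1/2}\sqrt{\delta_n+1/\lambda_n}.
\]
Integrating the last two inequalities proves \eqref{eq:sharp}.

For $s,t\ge0$ we have $\min(1,s\sqrt{1+t})\le s+t/2$. This is clear if $s\ge1$, and follows from $\sqrt{1+t}\le1+t/2$ otherwise. With $s=J\sqrt{\delta_n}$ and $t=1/(\lambda_n\delta_n)$, the right side of \eqref{eq:sharp} is thus at most $\omega_n^2+VJ\sqrt{\delta_n}+V/(2\lambda_n\delta_n)$. For $h_n\le1$ this gives \eqref{eq:holder}.
\end{proof}

\section{Discussion}

In \cite[Theorem 3.4.2]{G23}, inequality \eqref{eq:holder} is stated with the constants
\[
C_1^*=4\max\big(L^2M_2^{2a},\,B^2L^{1/2}M_1^{\beta/2}J\big),\qquad C_2^*=\frac{1044B^2+260\sigma^2}{c_0v_dLM_1^{d+\beta}}.
\]
We always have $C_2\le C_2^*$. If $2\sigma^2\le3B^2$, then $V\le3B^2$ and $C_1\le\frac14C_1^*+\frac34C_1^*$, so we recover that statement as printed. For general $\sigma$ we recover it with $B^2$ replaced by $\max(B^2,2\sigma^2/3)$ in $C_1^*$. Some such change is necessary.

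\begin{remark}[\textbf{The first constant must depend on the noise}]
The proof in \cite{G23} bounds the risk by $4B^2$ where the density is low, which omits the noise. The printed statement is in fact false for large $\sigma$. Take
\[
d=1,\quad p(x)=\tfrac12e^{-|x|},\quad f=0,\quad K(z)=\I(|z|\le1),\quad \alpha_n=1,\quad h_n=\tfrac12,
\]
with Gaussian noise of variance $\sigma^2$. All its hypotheses hold with $B$, $L$, $a$, $\beta$, $M_1$, $M_2$, $c_0$ and $r_0$ equal to $1$. The integrated risk is exactly $\sigma^2I_n$, where
\[
I_n=\int\E\Big[\frac{\I(N\ge1)}{\max(N,1)}\Big]p(x)\,dx
\]
does not depend on $\sigma$. If \eqref{eq:holder} held with $C_1^*$ and $C_2^*$, then dividing by $\sigma^2$ and letting $\sigma\to\infty$ would give $nI_n\le520$ for every $n$. But here $c_n(x)=c(x)$ does not depend on $n$, and $0<c(x)\le e^{1/2}p(x)$. By \eqref{eq:cs} and monotone convergence,
\[
nI_n\ge e^{-1/2}\int_\R\big(1-e^{-nc(x)}\big)^2\,dx\longrightarrow\infty,
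\]
which is a contradiction.
\end{remark}

\begin{remark}[\textbf{Consistency}]
The right side of \eqref{eq:sharp} tends to zero as soon as $h_n\to0$ and $n\alpha_nh_n^d\to\infty$. These are the same conditions as for densities bounded below. The bound \eqref{eq:holder} needs the stronger condition $n\alpha_nh_n^{d+\beta}\to\infty$.
\end{remark}

\chapter*{Conclusion}

Given the positions and the edges, the mean squared error of GNW is at most $\omega_n^2+V/(1+N)$, and the mean of $1/(1+N)$ is at most the inverse of the local degree. Together with a volume estimate, these two facts prove the main theorem of \cite{G23}. They also explain why replacing kernel weights by random edges does not change the rate: the weights become $0$ or $1$, and the classical argument for the window kernel applies.

\end{document}
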